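\documentclass[10pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}{Assumptions}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\PPAD}{\mathsf{PPAD}}

\begin{document}

\title[A lower bound for advertising MFG]{Mean Field Games with Carryover and Spillover Effects: a Complexity Lower Bound for Advertising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the advertising Mean Field Game of Ricciardi and Rosestolato when the revenue from a unit of goodwill depends on time and on the mean goodwill. The game is undiscounted, the dynamics is stable with fixed computable coefficients, and advertising has an immediate effect as well as a delayed one. If either the delay or the mean-field term in the drift is absent, an approximate equilibrium can be found in time polynomial in the horizon, in the size and Lipschitz constant of the unit revenue, and in the inverse accuracy. If both are present, and the delay kernel is $C^2$, nonincreasing and positive on its closed support, the same problem is $\PPAD$-complete. Hence the known explicit solution has no efficiently computable extension to this class, unless all of $\PPAD$ is solvable in polynomial time.
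\end{abstract}

\maketitle

\section{Introduction}

In the goodwill model of \cite{NA}, a firm advertises in order to sustain a stock which would otherwise decay. Noise and carryover, that is, a delayed effect of advertising, are treated in \cite{GM,GMS}. When many firms compete, the model becomes a Mean Field Game (MFG) in the sense of \cite{LL,HMC}.

Ricciardi and Rosestolato \cite{RR} formulate such a game and derive its MFG system in a Hilbert space. In the case that they solve, the goodwill of a firm obeys
\begin{equation*}
dX(s)=\Big[aX(s)+\gamma\mu(s)+b_0u(s)+\int_{-d}^0b_1(\xi)u(s+\xi)\,d\xi\Big]ds+\sigma\,dW(s),
\end{equation*}
where $u$ is the advertising rate and $\mu$ is the mean goodwill of the population. We call $b_1$ the carryover and $\gamma$ the spillover. The cost is quadratic and each unit of goodwill earns a given function of time, so that the value function is affine and the system decouples. This gives an explicit equilibrium.

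Existence and uniqueness for games with memory have since been studied in greater generality. Degenerate games in Hilbert spaces are the subject of \cite{SW}. Games with Volterra dynamics are treated in \cite{Fo}, with an advertising example in which the interaction is multiplicative. For linear-quadratic models see \cite{FMP} and the earlier \cite{FZ}.

Here we ask how far the \emph{explicit solution} can be extended. We make one change to the model of \cite{RR}: a unit of goodwill earns a price $F(s,\mu(s))$. The value function is still affine, the best response is still given by the formula of \cite{RR}, and an equilibrium always exists. It only remains to find the scalar function $\mu$.

We prove that the difficulty of this last step comes from the combination of carryover and spillover. Throughout, there is no discount, $b_0>0$, $a<0$, $a+\gamma<0$, and the coefficients are fixed and computable. If $\gamma=0$ or $b_1=0$, an $\eps$-equilibrium can be found in time polynomial in $1/\eps$, in the horizon, and in the size and Lipschitz constant of $F$ (Theorem~\ref{easy}). If $\gamma\ne0$ and $b_1$ belongs to a class of $C^2$ kernels with $b_1(-d)>0$, the problem is $\PPAD$-complete (Theorem~\ref{hard}). It is then as hard as finding a Nash equilibrium of an arbitrary bimatrix game \cite{DGP,CDT}. The class contains all uniform and truncated exponential kernels, and both effects may be arbitrarily weak.

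The closest lower bound known to us is due to Yardim, Goldman and He \cite{YGH}. They prove $\PPAD$-completeness for discrete-time MFG whose finite state space is part of the input and whose data depend on the whole distribution over it. In our result the state and the control are scalar, the dynamics is one fixed linear equation, and the firms interact through one number. A hard instance must therefore be stored in the time dependence of the price.

To store it, we cut the time axis into intervals of length $d$ and stack them as the rows of a planar array. The jump of the kernel at $-d$ couples consecutive rows. At leading order this coupling is symmetric, and the spillover breaks the symmetry at the next order. By cancelling one of the two directions we obtain one-way connections, from which we build the circuits of \cite{DFHM}. Two ideas are borrowed. Obtaining a one-way element from a reciprocal and a nonreciprocal one is classical in circuit theory, where the latter is the gyrator \cite{Te}. Representing a variable by a strongly coupled tree of sites is the device used in minor embedding \cite{Ch}.

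Section~\ref{s2} sets up the computational problem and turns it into a fixed point equation. Section~\ref{s3} solves it when one of the two effects is missing. In Section~\ref{s4} we reduce the game to a system on a time grid, and in Section~\ref{s5} we prove the lower bound.

\section{The problem in its computational form}\label{s2}

We choose the units so that $d=b_0=1$ and the advertising cost is $u^2/2$. Given a continuous function $\mu$ on $[0,T]$, the goodwill solves
\begin{equation}\label{state}
\begin{cases}
\displaystyle dX(s)=\Big[aX(s)+\gamma\mu(s)+u(s)+\int_{-1}^0b_1(\xi)u(s+\xi)\,d\xi\Big]ds+\sigma\,dW(s),\\
X(0)=0,\qquad u=0\ \text{ on }[-1,0).
\end{cases}
\end{equation}
The firm maximizes
\begin{equation*}
J(u;\mu)=\E\int_0^T\Big[F(s,\mu(s))X(s)-\frac12u(s)^2\Big]ds
\end{equation*}
over the set $\mathcal U$ of real, square integrable, progressively measurable controls. For the prices considered below, this is an instance of the general model of \cite[Section 2]{RR}. If $F$ does not depend on $\mu$, it is covered by the explicit formulas of \cite[Section 4]{RR}.

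We write $b(s)=b_1(-s)$ for $s\in[0,1]$, and $b=0$ elsewhere. The following conditions are always in force.

\begin{hyp}\label{h1}
\leavevmode
\begin{enumerate}[a)]
\item $a$ and $\gamma$ are rational, $a<0$ and $a+\gamma<0$, while $\sigma\ge0$ is arbitrary.
\item $b\in C^2([0,1])$ and $b\ge0$. At a rational point, $b$ can be evaluated within $1/j$ in time polynomial in $j$ and in the length of the argument.
\end{enumerate}
\end{hyp}

These coefficients are fixed. The constants $c,C>0$, and those implied by $O(\cdot)$, depend only on them.

For $u\in\mathcal U$, let $\mu^u$ be the unique function such that $\mu^u=\E X$ when $X$ solves \eqref{state} with $\mu=\mu^u$.

\begin{definition}
A control $u$ is an $\eps$-equilibrium if $J(u;\mu^u)\ge J(v;\mu^u)-\eps$ for all $v\in\mathcal U$. It is an equilibrium if this holds with $\eps=0$.
\end{definition}

The problem \textsc{Advertising} is the following. The input consists of positive integers $T$, $L$ and $1/\eps$, written in unary, and of a price $F$ with
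\begin{equation*}
|F(t,z)|\le L,\qquad |F(t,z)-F(t,z')|\le L|z-z'|.
\end{equation*}
The price is piecewise constant in $t$ and piecewise linear in $z$, and it is given by a finite table of rational numbers. The output is a step function with rational data which is an $\eps$-equilibrium. Thus a polynomial algorithm is allowed time polynomial in $T$, $L$, $1/\eps$ and the length of the table.

The class $\PPAD$ was introduced in \cite{Pa}, and its complete problems are believed to have no polynomial algorithm. We use the fact that it contains the search for an approximate fixed point, $|f(x)-x|_\infty\le\rho$, of a polynomial-time computable map $f$ of a cube into itself with a given Lipschitz constant \cite{Pa,EY}.

\subsection{Reformulation as a fixed point equation}

Let $B=\delta_0+b(s)\,ds$, and define
\begin{equation*}
K=B*\big(e^{at}\mathbf 1_{t\ge0}\big),\qquad K_\gamma=B*\big(e^{(a+\gamma)t}\mathbf 1_{t\ge0}\big).
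\end{equation*}
Both functions have bounded variation and decay exponentially. For $u\in L^2(0,T)$ set
\begin{equation*}
\Psi(u)(t)=\int_t^TK(s-t)\,F\big(s,(K_\gamma*u)(s)\big)\,ds .
\end{equation*}

\begin{pro}\label{fix}
For deterministic $u$ we have $\mu^u=K_\gamma*u$, and $u$ is an $\eps$-equilibrium if and only if $\|u-\Psi(u)\|_{L^2}^2\le2\eps$. An equilibrium exists, and \textsc{Advertising} belongs to $\PPAD$.
\end{pro}

\begin{proof}
The formula for $\mu^u$ follows by taking expectations in \eqref{state}. When $\mu^u$ is frozen, a control $v$ contributes $K*\E v$ to $\E X$. By Fubini's theorem,
\begin{equation*}
J(v;\mu^u)=\text{const}-\tfrac12\E\|v-\Psi(u)\|_{L^2}^2 ,
\end{equation*}
and the equivalence follows.

The map $\Psi$ is $CL$-Lipschitz in $L^2$. Its values are bounded by $CL$ and are $CL$-Lipschitz in time. Schauder's theorem therefore gives a fixed point.

Let $\Pi$ be the orthogonal projection onto step functions on a uniform mesh of width $\tau$. Then $\|\Psi(u)-\Pi\Psi(u)\|_{L^2}\le CL\tau\sqrt T$. For an inverse polynomial $\tau$, it follows that
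\begin{equation}\label{mesh}
\|u-\Pi\Psi(u)\|_{L^2}\le\tfrac34\sqrt\eps\quad\Longrightarrow\quad u\text{ is an $\eps$-equilibrium.}
\end{equation}
The map $\Pi\Psi$ sends the cube of step functions bounded by $CL$ into itself. Quadrature with rational weights, followed by truncation to the cube, approximates it to any inverse polynomial accuracy by a polynomial-time computable map with polynomial Lipschitz constant. This proves membership in $\PPAD$.
\end{proof}

The same computation and Jensen's inequality show that the expectation of a random $\eps$-equilibrium is an $\eps$-equilibrium. From now on all controls are deterministic.

\section{Solution in two particular cases}\label{s3}

Standard methods suffice when one of the two effects is absent.

\begin{theorem}\label{easy}
Under Assumptions~\ref{h1}, if $\gamma=0$ or $b=0$, then \textsc{Advertising} can be solved in polynomial time.
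\end{theorem}

\begin{proof}
Let $\gamma=0$, so that $K_\gamma=K$. Then $u-\Psi(u)$ is the gradient of
\begin{equation*}
\Theta(u)=\frac12\|u\|_{L^2}^2-\int_0^T\!\int_0^{(K*u)(t)}F(t,z)\,dz\,dt .
\end{equation*}
This gradient is $CL$-Lipschitz, $\Theta(0)=0$, and $\Theta\ge-CL^2T$. Starting from $0$, run gradient descent on the step functions of \eqref{mesh}, with step $1/(CL)$. Compute the gradient $u-\Pi\Psi(u)$ within $\sqrt\eps/8$, rounding included, and stop when the computed norm is at most $\sqrt\eps/2$. Each step before that lowers $\Theta$ by at least $c\eps/L$. So we stop after $O(L^3T/\eps)$ steps, and \eqref{mesh} applies.

Now let $b=0$. An equilibrium and its mean solve
\begin{equation*}
\mu'=(a+\gamma)\mu+u,\qquad u'=-au-F(t,\mu),\qquad \mu(0)=0,\quad u(T)=0,
\end{equation*}
and both functions are bounded by $CL$ and $CL$-Lipschitz. Take a mesh of width $\tau\le1/L$. We look for pairs $(\mu_k,u_k)\in(\tau^2\Z\cap[-CL,CL])^2$, $0\le k\le T/\tau$, such that $\mu_0=u_{T/\tau}=0$ and
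\begin{align*}
\big|\mu_{k+1}-\mu_k-\tau((a+\gamma)\mu_k+u_k)\big|&\le CL^2\tau^2,\\
\Big|u_{k+1}-u_k+\tau au_k+\int_{k\tau}^{(k+1)\tau}F(t,\mu_k)\,dt\Big|&\le CL^2\tau^2.
\end{align*}
Rounding an exact equilibrium gives such a sequence if $C$ is large. We can find one by searching for a path in a layered graph whose size is polynomial in $T$, $L$ and $1/\tau$.

Let $\bar u=u_k$ on $[k\tau,(k+1)\tau)$. The linear interpolant of $(\mu_k)$ solves the first equation, with $\bar u$ in place of $u$, up to $O(L^2\tau)$. Since $a+\gamma<0$, it is within $O(L^2\tau)$ of $K_\gamma*\bar u$. Let $\tilde u$ be the interpolant of $(u_k)$ for which $\tilde u'+F(t,\mu_k)$ is constant on each cell. Then
\begin{equation*}
\tilde u'+a\tilde u+F(t,K_\gamma*\bar u)=O(L^3\tau),\qquad \tilde u(T)=0,\qquad \tilde u-\bar u=O(L\tau).
\end{equation*}
Since $a<0$, we get $\|\bar u-\Psi(\bar u)\|_\infty\le CL^3\tau$. It suffices to take $\tau\le cL^{-3}\sqrt{\eps/T}$.
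\end{proof}

\section{The Mean Field Game system on a time grid}\label{s4}

In the rest of the paper we add the following conditions.

\begin{hyp}\label{h2}
$\gamma\ne0$, $\kappa:=b(1)>0$, and $1+\hat b(\omega)\ne0$ for all $\omega\in\R$, where $\hat b(\omega)=\int_0^1b(s)e^{-i\omega s}ds$.
\end{hyp}

The last condition clearly holds if $\int b<1$. It also holds if $b$ is nonincreasing. Indeed, in that case $b=\int\mathbf 1_{[0,s]}\,\nu(ds)$ for a positive measure $\nu$, and for $\omega\neq0$
\begin{equation*}
\omega\hat b(\omega)=\int\big(\sin\omega s-i(1-\cos\omega s)\big)\,\nu(ds).
\end{equation*}
If this is real, then $\cos\omega s=1$ for $\nu$-almost every $s$, and so $\hat b(\omega)=0$.

\subsection{The Green kernel and its inverse}

Write $\check K(t)=K(-t)$, and similarly for measures. Away from the initial time, the response of the mean goodwill to the price is given by $G=K_\gamma*\check K$. Put $\lambda=-a-\gamma/2$, so that $\lambda>|\gamma|/2$. Then
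\begin{equation*}
G=g+w*g,\qquad g(t)=\frac{e^{\gamma t/2-\lambda|t|}}{2\lambda},\qquad B*\check B=\delta_0+w .
\end{equation*}
Here $g$ is the fundamental solution of $\mathcal D=-\partial^2+\gamma\partial+a(a+\gamma)$. The function $w$ is even, vanishes outside $[-1,1]$, and satisfies
\begin{equation*}
w(t)=b(t)+\int_0^{1-t}b(s)b(s+t)\,ds\qquad\text{for }t\in[0,1].
\end{equation*}
Thus $w\in C^2([0,1])$ and $w(1^-)=\kappa$. We set $\eta=-w'(1^-)=b(0)b(1)-b'(1)$.

Let $m$ be a large integer and $h=1/m$. We identify sequences on $\Z$ with convolution operators on $\ell^2(\Z)$. Let $G^h=(G(jh))_{j\in\Z}$, and define the stencil
\begin{equation*}
\mathcal S=\{km+l:\ |k|\le2,\ |l|\le1\}.
\end{equation*}

\begin{lemma}\label{stencil}
For large $m$, the operator $G^h$ has a bounded inverse $M$, and
\begin{equation}\label{coer}
\langle x,Mx\rangle\ge ch\|x\|_2^2\qquad\forall x\in\ell^2(\Z).
\end{equation}
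The entries of $M$ satisfy
\begin{equation}\label{entries}
\begin{aligned}
M_0&=O(1/h),& M_{\pm1}&=-1/h+O(1),\\
M_{\pm(m+1)}&=\kappa/2+O(h),& M_{\pm(m-1)}&=-\kappa/2+O(h),\\
M_{\pm m}&=\tfrac13(2\eta\pm\kappa\gamma)h+O(h^2),\quad& M_{\pm2m+l}&=-\tfrac14\kappa^2(2-|l|)h+O(h^2),
\end{aligned}
\end{equation}
for $|l|\le1$, and
\begin{equation}\label{tail}
\sup_{j\notin\mathcal S}|M_j|\le Ch^2,\qquad \sum_{j\notin\mathcal S}M_j^2\le Ch^3 .
\end{equation}
Each entry can be computed within any fixed power of $h$ in time polynomial in $m$.
\end{lemma}

\begin{proof}
\emph{Step 1: factorization.} Consider the exponential spline
\begin{equation*}
\varphi(s)=e^{\gamma s/2}\,\frac{\sinh\lambda(h-|s|)}{\sinh\lambda h}\,\mathbf 1_{|s|\le h}.
\end{equation*}
We have $\mathcal D\varphi=\sum_{|j|\le1}Q_j\delta_{jh}$, where
\begin{equation*}
Q_0=2\lambda\coth\lambda h,\qquad Q_{\pm1}=-\frac{\lambda e^{\pm\gamma h/2}}{\sinh\lambda h}.
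\end{equation*}
Evaluating the identity $G*\mathcal D\varphi=\varphi+w*\varphi$ on the grid gives
\begin{equation*}
G^hQ=I+V,\qquad V_j=(w*\varphi)(jh).
\end{equation*}
The sequence $V$ is supported in $|j|\le m$, and
\begin{equation}\label{V}
V_j=hw(jh)+O(h^2)\quad(|j|<m),\qquad V_{\pm m}=\kappa h/2+O(h^2).
\end{equation}

\emph{Step 2: coercivity.} Define $\tilde V$ like $V$, with the tent $(1-|s|/h)_+$ in place of $\varphi$. Then $\tilde V$ is symmetric and $\|V-\tilde V\|_1=O(h)$. If $\bar x$ is the step function equal to $x_j$ on $[jh,(j+1)h)$, then
\begin{equation*}
\langle x,(I+\tilde V)x\rangle=h^{-1}\|B*\bar x\|_{L^2(\R)}^2\ge\inf_\omega|1+\hat b(\omega)|^2\,\|x\|_2^2 .
\end{equation*}
The infimum is positive by Assumptions~\ref{h2} and the Riemann--Lebesgue lemma. Hence the Fourier symbol of $I+V$ is within $O(h)$ of a real function with values in $[c,C]$. In particular $(I+V)^{-1}$ is bounded uniformly in $m$, and $M=Q(I+V)^{-1}$.

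For $|\omega|\le\pi$, the symbol of $Q$ is
\begin{equation*}
\hat Q(\omega)=\frac{2\lambda}{\sinh\lambda h}\big(\cosh\lambda h-\cosh(\gamma h/2-i\omega)\big).
\end{equation*}
Since $\lambda>|\gamma|/2$, we have $\operatorname{Re}\hat Q\ge c(h+\omega^2/h)$. Moreover $|\operatorname{Im}\hat Q|\le C|\omega|\le C\operatorname{Re}\hat Q$. Therefore $\operatorname{Re}\hat M\ge c\operatorname{Re}\hat Q-Ch|\hat Q|\ge ch$ for small $h$, which is \eqref{coer}.

For a small constant $c$, the norm of $I-c(I+V)$ is bounded away from $1$. So $O(\log m)$ terms of the corresponding Neumann series give $M$ within any fixed power of $h$. Each term is a finite convolution, and $V$ is computed by quadrature.

\emph{Step 3: the entries.} We expand
\begin{equation}\label{exp}
M=Q-QV+QV^2-QV^2Y,\qquad Y=V(I+V)^{-1}.
\end{equation}
We have $(QV)_j=(\mathcal Dw*\Phi)(jh)$, where $\Phi=\varphi*\varphi$. The function $\Phi$ is $C^1$, vanishes for $|s|\ge2h$, is $O(h)$, and is $e^{\gamma s/2}$ times an even function. Comparison with the convolution of two tents gives
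\begin{equation*}
\Phi(0)=\tfrac23h+O(h^2),\qquad \Phi'(0)=\tfrac\gamma2\Phi(0),\qquad \Phi'(\pm h)=\mp\tfrac12+O(h).
\end{equation*}
Up to a bounded function supported in $[-1,1]$,
\begin{equation*}
\mathcal Dw=\kappa(\delta_1'-\gamma\delta_1)-\kappa(\delta_{-1}'-\gamma\delta_{-1})-\eta(\delta_1+\delta_{-1})-2w'(0^+)\delta_0 .
\end{equation*}
Consequently, for $|l|\le1$,
\begin{equation}\label{QV}
-(QV)_{\pm m+l}=\mp\kappa(\Phi'-\gamma\Phi)(lh)+\eta\Phi(lh)+O(h^2),\qquad (QV)_l=O(h).
\end{equation}
All other entries of $QV$ are $O(h^2)$, and only $O(m)$ of them are nonzero. The first formula in \eqref{QV} gives the values listed in \eqref{entries} at $\pm m$ and $\pm(m\pm1)$.

Next, $-QV$ differs by $O(h)$ in $\ell^1$ from the sequence equal to $\kappa/2$ at $\pm(m+1)$, to $-\kappa/2$ at $\pm(m-1)$, and to $0$ elsewhere. Since $\|V\|_\infty=O(h)$,
\begin{equation*}
(QV^2)_j=\frac\kappa2(\Delta_{j-m}-\Delta_{j+m})+O(h^2),\qquad \Delta_j:=V_{j+1}-V_{j-1}.
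\end{equation*}
By \eqref{V}, $\Delta_{\pm m+l}=\mp\frac12\kappa(2-|l|)h+O(h^2)$ for $|l|\le1$, and $\Delta_j=O(h^2)$ otherwise. Hence $QV^2$ has the values listed in \eqref{entries} at $\pm2m+l$. It is $O(h)$ at $0,\pm1$ and $O(h^2)$ elsewhere, with $O(m)$ nonzero entries. In particular $\|QV^2\|_1=O(h)$.

Finally, $\|Y\|_2\le C\|V\|_2=O(h^{1/2})$. The identity $Y=V-VY$ then gives $\|Y\|_\infty=O(h)$. The last term of \eqref{exp} is therefore $O(h^2)$ in $\ell^\infty$ and $O(h^{3/2})$ in $\ell^2$. Adding the four terms proves \eqref{entries} and \eqref{tail}.
\end{proof}

The term $\pm\kappa\gamma h/3$ in $M_{\pm m}$ is the source of the lower bound. It vanishes if either the carryover or the spillover is removed.

\subsection{Prices concentrated near the grid}

We now show that a price can impose a box constraint and an arbitrary affine term at each of a chosen set of grid points. Let $\clip$ denote the projection of $\R$ onto $[-1,1]$. Given $y$ in a closed interval, we say that $\nu$ is \emph{normal at} $y$ if $\nu>0$ occurs only when $y$ is the right endpoint and $\nu<0$ only when $y$ is the left endpoint.

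\begin{lemma}\label{real}
Let $m$ be large and let $A\subset\{m^2+3m,\dots,2m^2-3m\}$ have $n\le m$ elements. For $i\in A$, let $\theta_i,D_i,E_i$ be rationals with $0<|\theta_i|\le1$, $|D_i|\le h^{-3}$ and $|E_i|\le1$. In polynomial time one can construct an instance of \textsc{Advertising}, with $T=2m$ and $L=1/\eps=m^{30}$, which has the following property. For every $\eps$-equilibrium $u$ there are $y_i\in I_i:=[-|\theta_i|,|\theta_i|]$ and $\nu_i$ normal at $y_i$ such that, for all $i\in A$,
\begin{equation}\label{box}
\sum_{j\in A}M_{i-j}y_j-D_iy_i-E_i+\nu_i=O(nh^2),\qquad \mu^u(ih)=y_i+O(h^4).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bar A=A+\mathcal S$, so that $|\bar A|\le15n$. For $i\in\bar A\setminus A$ put $I_i=\{0\}$ and $D_i=E_i=0$. Let $\pi_i$ be the projection onto $I_i$, and define
\begin{equation*}
F_i(z)=D_i\pi_i(z)+E_i-h^{-4}\clip\big(h^{-6}(z-\pi_i(z))\big).
\end{equation*}
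Then $|F_i|\le2h^{-4}$ and $F_i$ is $h^{-10}$-Lipschitz. With $\tau=h^{20}$, set $F(t,z)=F_i(z)/\tau$ for $t\in[ih,ih+\tau)$, $i\in\bar A$, and $F=0$ at all other times.

Let $u$ be an $\eps$-equilibrium, $\mu=\mu^u$ and $p(t)=F(t,\mu(t))$. By Proposition~\ref{fix}, uniformly in $t$,
\begin{equation*}
\mu(t)=\int_0^T\Big(\int_0^{t\wedge s}K_\gamma(t-r)K(s-r)\,dr\Big)p(s)\,ds+O(\sqrt\eps).
\end{equation*}
The function $p$ vanishes before time $m$, and $\|p\|_{L^1}\le30h^{-5}$. For $s\ge m$ the inner integral is $G(t-s)+O(e^{-cm})$. Put $P_i=\int_{ih}^{ih+\tau}p$ for $i\in\bar A$, $P_i=0$ otherwise, and $x=G^hP\in\ell^2(\Z)$. Since $G$ is Lipschitz, $\mu(t)=x_i+O(h^{15})$ on $[ih,ih+\tau)$. Hence
\begin{equation*}
(Mx)_i=F_i(x_i)+O(h^5)\quad(i\in\bar A),\qquad (Mx)_i=0\quad(i\notin\bar A).
\end{equation*}

Let $y_i=\pi_i(x_i)$ on $\bar A$ and $y_i=0$ elsewhere, so that $y$ is supported in $A$. Let $e=x-y$. For $i\in\bar A$, the number $\nu_i=h^{-4}\clip(h^{-6}e_i)$ is normal at $y_i$, and
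\begin{equation}\label{Me}
(Me)_i=q_i-\nu_i,\qquad q_i=D_iy_i+E_i-(My)_i+O(h^5).
\end{equation}
By Lemma~\ref{stencil}, $|q_i|\le h^{-4}/2$. Also $e_i\nu_i\ge h^{-4}|e_i|-h^2$. Outside $\bar A$ we have $Me=-My$, and by \eqref{tail} the $\ell^2$ norm of this part is at most $Cnh^{3/2}$. Thus \eqref{coer} gives
\begin{equation*}
ch\|e\|_2^2+\frac{h^{-4}}2\sum_{i\in\bar A}|e_i|\le15nh^2+Cnh^{3/2}\|e\|_2 .
\end{equation*}
It follows that $\|e\|_2\le Cnh^{1/2}$ and $\sum_{\bar A}|e_i|\le Cn^2h^6$. For $i\in A$, separating the entries in $\mathcal S$ from the others,
\begin{equation*}
|(Me)_i|\le Ch^{-1}\sum_{j\in\bar A}|e_j|+Ch^{3/2}\|e\|_2\le Cnh^2 .
\end{equation*}
Together with \eqref{Me} and $|e_i|\le Ch^4$, this proves \eqref{box}.
\end{proof}

\section{The lower bound}\label{s5}

\subsection{Planar networks}

A \emph{network} is an oriented simple graph with a sign $s_{wv}=\pm1$ on each arc $w\to v$. Each vertex $v$ has a gain $\alpha_v\in\{\frac12,1,2,4\}$ and an offset $\beta_v\in\{0,\pm2\}$. We put $s_{wv}=0$ if there is no arc from $w$ to $v$. A \emph{$\rho$-solution} assigns $z_v\in[-1,1]$ to each vertex so that
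\begin{equation*}
\Big|z_v-\clip\Big(\beta_v+\alpha_v\sum_ws_{wv}z_w\Big)\Big|\le\rho\qquad\forall v.
\end{equation*}

We start from the problem \textsc{Pure-Circuit}, which is $\PPAD$-complete by \cite[Theorem 2.1]{DFHM}. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes, subject to two rules.
\begin{enumerate}[a)]
\item A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
\item A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$, and both equal the input if the input is in $\{0,1\}$.
\end{enumerate}

\begin{lemma}\label{net}
It is $\PPAD$-hard to find a $\rho$-solution of a planar network of maximum total degree $4$, with $1/\rho$ given in unary.
\end{lemma}

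\begin{proof}
Give the output of a NOR gate with inputs $z,z'$ the rule $\clip(-2-2z-2z')$. Give the outputs of a PURIFY gate with input $z$ the rules $\clip(4z+2)$ and $\clip(4z-2)$. Suppose that these rules hold within $1/10$. Read values $\ge9/10$ as $1$, values $\le-9/10$ as $0$, and all others as $\bot$. Then a) and b) hold. For b), note that the first output reads $1$ if $z\ge0$ and the second reads $0$ if $z\le0$.

A vertex with one incoming arc of sign $+1$, gain $1$ and offset $0$ copies its input within $\rho$. Inserting paths and binary trees of such vertices makes the graph simple, with degree at most $4$. Draw it with polynomially many simple crossings. Subdivide so that each arc is crossed at most once and crossing arcs have no common endpoint.

At a crossing of arcs carrying $x$ and $y$, insert the usual add-and-subtract crossover. It has five vertices, with the following rules before clipping:
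\begin{equation*}
x_1=x/2,\quad y_1=y/2,\quad t=x_1+y_1,\quad x_2=2(t-y_1),\quad y_2=2(t-x_1).
\end{equation*}
Placing $x_1,y_1,x_2,y_2$ in this cyclic order around $t$ removes the crossing and keeps the degree at most $4$. In a $\rho$-solution, $|x_2-x|\le9\rho$ and $|y_2-y|\le9\rho$.

Errors only add up along an original arc. So if the final network has $N$ vertices, the original rules hold within $40N\rho$. We take $\rho=1/(400N)$.
\end{proof}

\subsection{Embedding a network in the time axis}

We identify a \emph{site} $(k,l)\in\Z^2$ with the grid index $m^2+km+l$. Our sites will lie in a square $[3,\Sigma]^2$, with $m\ge2\Sigma+10$. The difference of two indices is then in $\mathcal S$ exactly when the sites differ by $(k,l)$ with $|k|\le2$ and $|l|\le1$. Set
\begin{equation*}
\chi=\tfrac23\kappa\gamma\ne0 .
\end{equation*}

\begin{lemma}\label{embed}
Given a planar network of maximum degree $4$, one can construct in polynomial time a set $A$ of $n$ sites in a square $[3,\Sigma]^2$ of polynomial side, with the following properties. It is partitioned into clusters $A_v$, one for each vertex. Each cluster has a root $r_v$, and is connected by a set of pairs of its sites, called links. There are $O(n)$ links in all.

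Moreover, for $m\ge C(n+\Sigma)$ one can compute, in time polynomial in $m$, rationals $\theta_i$ with $h\le|\theta_i|\le1$ and $\theta_{r_v}=\pm1$, such that $N_{ij}=\theta_i\theta_jM_{i-j}$ satisfies:
\begin{enumerate}[a)]
\item on each link, $N_{ij}=-\omega_{ij}(1+O(h))$, where $\omega_{ij}=\omega_{ji}\in[c,C/h]$;
\item for each $i$, the sum of $|N_{ij}|$ over the $j\ne i$ not linked to $i$ is $O(h)$;
\item for $v\ne w$,
\begin{equation*}
\sum_{i\in A_v}\sum_{j\in A_w}N_{ij}=-|\chi|h\,s_{wv}+O\big(|A_v||A_w|h^2\big).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
A planar graph of maximum degree $4$ can be drawn in polynomial time on a square lattice of polynomial size, with edges represented by lattice paths which meet only at common endpoints \cite{Va,TT}. We use the lattice of sites $p(1,1)+q(1,-1)$, with $p,q\in\Z$.

After a dilation by a constant factor, we insert small rectangular detours. A detour on a segment parallel to $(1,1)$ creates two segments parallel to $(1,-1)$, traversed in opposite directions. If a path has no segment parallel to $(1,1)$, a first detour creates one. So we may assume that every arc contains such a pair of segments. We dilate once more by $100$, so that all segments are long and segments which do not touch are far apart. To each lattice site of the drawing we give the weight $\theta=(-1)^p$.

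\emph{The junctions.} We cut each arc in the middle of one of its two special segments; the choice is made below. In local coordinates this segment consists of the sites $(k,-k)$, which all have the same weight $\theta_*$. We remove $(1,-1)$ and $(2,-2)$ and add five sites, obtaining two pieces:
\begin{align*}
\text{earlier piece:}&\quad\dots,\ (-2,2),\ (-1,1),\ (0,0),\quad\text{together with }(0,1),\ (0,-1);\\
\text{later piece:}&\quad(1,0),\ (2,-1),\ (3,-2),\ (3,-3),\ (4,-4),\ \dots
\end{align*}
The new sites $(1,0)$, $(2,-1)$ and $(3,-2)$ have weight $\theta_*$. The sites $(0,\pm1)$ have weight $\theta_*\zeta_\pm h$, where $\zeta_\pm\in[1,C]$ will be chosen.

The cluster $A_v$ consists of the site $r_v$ representing $v$ and of the pieces of arcs attached to it. Its links join consecutive sites along these pieces. At a junction, the sites $(0,\pm1)$ are both linked to $(0,0)$.

We check a) by means of \eqref{entries}. A step $(1,1)$ changes the sign of $\theta$ and a step $(1,-1)$ does not, so both give $N_{ij}=-\kappa/2+O(h)$. The link from $(3,-2)$ to $(3,-3)$ gives $-1/h+O(1)$. The links from $(0,0)$ to $(0,\pm1)$ give $-\zeta_\pm+O(h)$.

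The only other pairs of distinct sites with a difference $\pm(0,1)$ or $\pm(1,\pm1)$ are those formed by $(1,0)$ and $(0,\pm1)$ at a junction. There one weight is $O(h)$. So all remaining entries in the stencil are $O(h)$, and b) follows from \eqref{tail} and $n\le m$.

\emph{The coupling across a junction.} Sites of different clusters differ by an element of the stencil only at a junction. The following table lists all such pairs, with $i$ in the later piece and $j$ in the earlier one. The values are correct up to $O(h^2)$.
\begin{equation*}
\begin{array}{cc|cc}
i&j&N_{ij}&N_{ji}\\ \hline
(1,0)&(0,0)&(2\eta+\kappa\gamma)h/3&(2\eta-\kappa\gamma)h/3\\
(1,0)&(-1,1)&-\kappa^2h/4&-\kappa^2h/4\\
(2,-1)&(0,0)&-\kappa^2h/4&-\kappa^2h/4\\
(1,0)&(0,1)&-\kappa\zeta_+h/2&-\kappa\zeta_+h/2\\
(1,0)&(0,-1)&\kappa\zeta_-h/2&\kappa\zeta_-h/2\\
(2,-1)&(0,-1)&0&0
\end{array}
\end{equation*}
The two columns add up to $(\zeta+\chi/2)h$ and $(\zeta-\chi/2)h$ respectively, where
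\begin{equation*}
\zeta=\tfrac23\eta-\tfrac12\kappa^2+\tfrac12\kappa(\zeta_--\zeta_+).
\end{equation*}
Since $\kappa>0$, we can give $\zeta$ any prescribed value, within $O(h)$, by a rational choice of $\zeta_\pm\ge1$. Here $\kappa$ and $\eta$ are computed from values of $b$, using a difference quotient for $b'(1)$.

Consider an arc $w\to v$. If the piece attached to $w$ is the earlier one, take $\zeta=\chi/2$. The sum over $i\in A_v$, $j\in A_w$ is then $\chi h$, and the reverse sum is $0$. If that piece is the later one, take $\zeta=-\chi/2$. The two sums are then $-\chi h$ and $0$. Both situations are available, because the two special segments are traversed in opposite directions. We choose the one which gives $-|\chi|hs_{wv}$. Each pair outside the stencil contributes $O(h^2)$, and c) follows.
\end{proof}

\subsection{The completeness theorem}

We can now combine the two constructions.

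\begin{theorem}\label{hard}
For every fixed choice of coefficients satisfying Assumptions~\ref{h1} and~\ref{h2}, the problem \textsc{Advertising} is $\PPAD$-complete.
\end{theorem}

\begin{proof}
Membership was proved in Proposition~\ref{fix}. For hardness, take a network and an accuracy $\rho$ as in Lemma~\ref{net}, and apply Lemma~\ref{embed}. Let $m=\lceil C(n^6\rho^{-2}+\Sigma)\rceil$, with $C$ large. For $i\in A_v$ define $D_i$ and $E_i$ by
\begin{equation*}
\theta_i^2D_i=\sum_{j\in A_v}N_{ij}-\frac{|\chi|h}{\alpha_v}\mathbf 1_{i=r_v},\qquad
\theta_iE_i=\frac{|\chi|h\beta_v}{\alpha_v}\mathbf 1_{i=r_v}.
\end{equation*}
Then $D_i=O(h^{-2})$ and $E_i=O(h)$. By Lemma~\ref{stencil} we can compute rational approximations within $h^2$, and this rounding does not affect \eqref{box}. Lemma~\ref{real} now gives an instance of \textsc{Advertising} of polynomial size.

Let $u$ be any $\eps$-equilibrium of this instance, and let $y_i,\nu_i$ be as in \eqref{box}. Set $\xi_i=y_i/\theta_i\in[-1,1]$. Then $\nu_i'=\theta_i\nu_i$ is normal at $\xi_i$. Multiplying \eqref{box} by $\theta_i$, we get for $i\in A_v$
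\begin{equation}\label{main}
\sum_{j\in A_v}N_{ij}(\xi_j-\xi_i)+\sum_{j\notin A_v}N_{ij}\xi_j+\frac{|\chi|h}{\alpha_v}(\xi_i-\beta_v)\mathbf 1_{i=r_v}+\nu_i'=O(nh^2).
\end{equation}
We will show that $z_v=\xi_{r_v}$ solves the network.

\emph{Step 1: $\xi$ is almost constant on each cluster.} Fix $v$ and set
\begin{equation*}
\mathcal E=\sum_{\text{links of }A_v}\omega_{ij}(\xi_i-\xi_j)^2,\qquad d_v=\max_{i\in A_v}|\xi_i-z_v| .
\end{equation*}
By connectedness, Lemma~\ref{embed}\,a) and the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
d_v\le C(n\mathcal E)^{1/2},\qquad \sum_{\text{links of }A_v}h\,\omega_{ij}|\xi_i-\xi_j|\le C(nh\mathcal E)^{1/2}.
\end{equation}
Multiply \eqref{main} by $\xi_i-z_v$ and sum over $A_v$. The terms $\nu_i'(\xi_i-z_v)$ are nonnegative. The links contribute $\mathcal E+O((nh\mathcal E)^{1/2}d_v)$. By Lemma~\ref{embed}\,b), everything else is $O(nhd_v)$. Therefore
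\begin{equation*}
\mathcal E\le Cnh^{1/2}\mathcal E+Cn^{3/2}h\,\mathcal E^{1/2}.
\end{equation*}
Since $nh^{1/2}$ is small, we obtain
\begin{equation}\label{rigid}
\mathcal E^{1/2}\le Cn^{3/2}h,\qquad d_v\le Cn^2h .
\end{equation}

\emph{Step 2: the equation of a vertex.} Now sum \eqref{main} over $A_v$ without a multiplier. A link contributes $(N_{ij}-N_{ji})(\xi_j-\xi_i)$. By \eqref{cs} and \eqref{rigid}, these terms add up to $O(n^2h^{3/2})$. By Lemma~\ref{embed}\,b) and \eqref{rigid}, the other pairs within $A_v$ contribute $O(n^3h^2)$. Replacing $\xi_j$ with $z_w$ for $j\in A_w$, $w\ne v$, causes an error of the same order. Using Lemma~\ref{embed}\,c) and multiplying by $\alpha_v/(|\chi|h)$, we find
\begin{equation*}
z_v-t_v+\frac{\alpha_v}{|\chi|h}\sum_{i\in A_v}\nu_i'=O(n^3h^{1/2}),\qquad t_v:=\beta_v+\alpha_v\sum_ws_{wv}z_w .
\end{equation*}
If $z_v<1-d_v$, no $\xi_i$ in the cluster equals $1$. Then all $\nu_i'\le0$, and so $z_v\ge t_v-Cn^3h^{1/2}$. Otherwise $z_v\ge1-Cn^2h$. Since also $z_v\ge-1$, in both cases
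\begin{equation*}
z_v\ge\clip(t_v)-Cn^3h^{1/2}.
\end{equation*}
The symmetric argument gives the opposite bound. By the choice of $m$, $z$ is a $\rho/2$-solution.

\emph{Step 3: decoding.} By \eqref{box}, $z_v=\theta_{r_v}(K_\gamma*u)(r_vh)+O(h^4)$. Proposition~\ref{fix} gives a polynomial bound on $\|u\|_{L^2}$. So from the step function $u$ we can compute, in polynomial time, numbers in $[-1,1]$ within $O(h)$ of the $z_v$. The gains and the degrees are bounded, so these numbers form a $\rho$-solution. Lemma~\ref{net} completes the proof.
\end{proof}

For uniform and truncated exponential carryover, Theorems~\ref{easy} and~\ref{hard} cover every case.

\begin{corollary}
Let $b_1(\xi)=\bar b\,e^{\vartheta\xi}$ on $[-1,0]$. Suppose that $\bar b,\vartheta\ge0$, $a<0$ and $\gamma<-a$ are rational. Then \textsc{Advertising} is solvable in polynomial time if $\gamma\bar b=0$, and it is $\PPAD$-complete if $\gamma\bar b\ne0$.
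\end{corollary}

Replacing $F(t,z)$ with $\varrho F(t,z/\varrho)$ multiplies controls by $\varrho$ and the accuracy by $\varrho^2$, and keeps the Lipschitz constant. Hence Theorem~\ref{hard} remains true if one requires $|F|\le1$, or alternatively if one fixes $\eps=1$. In both versions the horizon and the Lipschitz constant grow polynomially with the instance.

Unless every problem in $\PPAD$ has a polynomial algorithm, the theorem thus excludes any formula, discretization or learning procedure which always yields an approximate equilibrium in polynomial time. We do not treat discounted games, the case $b_0=0$, or nonzero kernels which vanish at the end of their support.

\end{document}
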